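# On The Exchange Rate Between Lookahead And Trajectory Length In Monte Carlo Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo policy iteration simulates one trajectory of the current policy, updates the value estimates along it, and then improves the policy. Winnicki and Srikant (2023) proved that the first-visit version converges if the improvement step uses deep lookahead. Their condition does not involve the length of the trajectory. We ask whether a longer trajectory can replace lookahead, and at what rate. For tabular problems that mix, we show that worst-case convergence is governed by the product $(\alpha\rho)^H\varepsilon_L N$. Here $\alpha$ is the discount factor, $\rho$ the ergodicity coefficient, $H$ the lookahead depth, $\varepsilon_L$ the probability that $L$ steps miss a state, and $N$ the discounted rollout length. A four-state example shows that the criterion is sharp up to a constant factor. With linear function approximation, least squares fitting fails for every depth and every length $L\ge d$, where $d$ is the number of features, even when the features are exact, unless they form a state aggregation. Fitting the returns in reverse order restores convergence without any lookahead.

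## 1 INTRODUCTION

Policy iteration with Monte Carlo evaluation can spend computation in two places. It can search deeper when choosing actions, or simulate longer before updating. An extra level of tree search typically multiplies the cost of every decision, while an extra simulation step adds one decision.

Existing guarantees cover two extremes. Tsitsiklis (2002) showed that greedy improvement suffices if every state is updated at every iteration, as happens along an infinite trajectory of an irreducible chain. Winnicki and Srikant (2023) showed that, with exploring starts, a trajectory of any length suffices if the depth $H$ and rollout length $m$ satisfy
$$\alpha^{H-1}+2(1+\alpha^m)\frac{\alpha^{H-1}}{1-\alpha}<1 .$$
This requires a depth of order $\frac1{1-\alpha}\log\frac1{1-\alpha}$. In this paper, we determine how depth and length trade against each other between these extremes.

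### 1.1 Main Contributions

**A Sharp Exchange Rate.** Suppose that the MDP has ergodicity coefficient $\rho<1$ and that $L$ steps miss a state with probability of order $\sigma^L$. Let $N=\sum_{t<m}\alpha^t$. We show that the worst-case boundary between convergence and failure is
$$H\log\frac1{\alpha\rho}+L\log\frac1\sigma=\log N+O(1). \tag{1}$$
The constant is independent of $\alpha,H,L,m$. One level of lookahead is therefore worth $\log(\alpha\rho)/\log\sigma$ trajectory steps.

Convergence above the boundary holds for greedy improvement and for all depths beyond a constant depending on $\rho$. Below the boundary, a fixed four-state MDP makes the algorithm use its worst policy almost all the time.

**Extension To Linear Function Approximation.** First-visit estimation reproduces the observed returns and is unbiased. We prove that a linear fit can retain both properties exactly when the features form a state aggregation. We then give up the first property and fit the returns in reverse order. With exact, sufficiently excited features, greedy policy iteration now converges with $L$ logarithmic in $1/(1-\alpha)$ and independent of the number of states.

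### 1.2 Related Works

The algorithm we study is that of Winnicki and Srikant (2023). Its combination of lookahead and rollout goes back to Efroni et al. (2019). Convergence without lookahead is known under acyclicity assumptions (Lubars et al., 2021; Wang et al., 2022).

Two recent works show that unequal update frequencies can prevent convergence. Chen (2026) updates one state per iteration, drawn from a fixed nonuniform distribution, and constructs an attracting cycle. That work also gives conditions for convergence when the distribution is nearly uniform. Oliviers and Vinnicombe (2026) give a first-visit counterexample for action values with sample-average stepsizes. Their starting distribution reacts to the estimates, and they establish failure for the mean dynamics and in simulations. Neither work gives a threshold in depth or trajectory length. Our counterexample has uniform starts, applies at every depth, and is proved for the sampled algorithm. Like Chen, we work on an event on which the accumulated noise stays small.

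Singh and Sutton (1996) showed that first-visit estimates are unbiased and every-visit estimates are not. Deshpande et al. (2018) study the bias of least squares under adaptive designs and correct it by a reverse pass through the data. Our backward sweep is the unregularized form of their pass, started from the current iterate. Agarwal et al. (2021) use reverse replay for Q-learning. Our contributions in this direction are the characterization of state aggregation and the convergence theorem for greedy Monte Carlo control.

## 2 BACKGROUND ON REINFORCEMENT LEARNING

Consider a finite MDP with transition probabilities $P_{ij}(u)$, costs $g(i,u)\in[-1,1]$, and discount factor $\alpha\in(0,1)$. A deterministic stationary policy $\mu$ has transition matrix $P_\mu$ and cost vector $g_\mu$. The operators $T_\mu V=g_\mu+\alpha P_\mu V$ and $TV=\min_\mu T_\mu V$ have fixed points $J^\mu$ and $J^*$. An *$H$-step lookahead policy* for $V$ satisfies $T_\mu T^{H-1}V=T^HV$. For $H=1$ it is called *greedy*.

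We write $\|\cdot\|$ for the maximum norm and $\operatorname{sp}(V)=\max V-\min V$. Vector inequalities are componentwise. The *ergodicity coefficient* is
$$\rho=\max_{i,u,i',u'}\tfrac12\sum_j|P_{ij}(u)-P_{i'j}(u')|\le1 .$$
We use the standard bounds (Puterman, 1994, Section 6.6)
$$\begin{gathered}\alpha\min(V-V')\le TV-TV'\le\alpha\max(V-V'),\\ \operatorname{sp}(TV-TV')\le\alpha\rho\operatorname{sp}(V-V'),\qquad \operatorname{sp}(P_\mu V)\le\rho\operatorname{sp}(V).\end{gathered}\tag{2}$$

Let $t_{\rm hit}$ be the maximum over $\mu,i,j$ of the expected first time $t\ge1$ at which the chain started from $i$ is at $j$. It is finite exactly when every policy is irreducible. Set
$$\tau=\min\{t_{\rm hit},\,1/(1-\alpha)\}.$$

## 3 TRADING LOOKAHEAD FOR TRAJECTORY LENGTH IN FIRST-VISIT POLICY ITERATION

**Algorithm:** We make the trajectory length in the algorithm of Winnicki and Srikant explicit. States in the first $L$ positions are updated, and the simulation continues for $m$ more steps to complete their rollouts. We allow $m=\infty$, with $\alpha^\infty=0$.

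> **Algorithm 1: First-Visit Policy Iteration With Trajectory Length $L$**
>
> **Input:** $V_0,H,m,L$ and a starting distribution $p$. For $k=0,1,\dots$:
>
> 1. Choose an $H$-step lookahead policy $\mu=\mu_{k+1}$ for $V_k$.
> 2. Draw $x_0\sim p$ and follow $\mu$. For $0\le t<L$, compute
> $$G_t=\sum_{s<m}\alpha^sg_\mu(x_{t+s})+\alpha^m(T^{H-1}V_k)(x_{t+m}).$$
> 3. For each $i\in\mathcal D_k=\{x_0,\dots,x_{L-1}\}$ with first visit at time $t$, set $V_{k+1}(i)=(1-\gamma_k)V_k(i)+\gamma_kG_t$. Leave the other entries unchanged.

Define
$$\varepsilon_L=\max_{\mu,i}\Pr\nolimits_\mu\big(i\notin\{x_0,\dots,x_{L-1}\}\big),$$
$$N=\sum_{t<m}\alpha^t,\qquad N_\rho=\sum_{t<m}(\alpha\rho)^t,\qquad a=1-\alpha^{m+H-1},\qquad b=(\alpha\rho)^H.$$

**Assumption 1.**

(a) $\varepsilon_L<1$.

(b) The stepsizes $\gamma_k\in(0,1]$ are deterministic, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

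Part (a) holds under exploring starts, since $1-\varepsilon_L\ge\min_ip(i)$. If $t_{\rm hit}<\infty$, it holds for any $p$ once $L$ is large. Indeed, Markov's inequality on successive blocks gives
$$\varepsilon_L\le2^{-\lfloor (L-1)/\lceil2t_{\rm hit}\rceil\rfloor}.\tag{3}$$

Let $\mathcal F_k$ be the history up to and including the choice of $\mu_{k+1}$. The strong Markov property at first visits gives
$$V_{k+1}(i)=V_k(i)+\gamma_k\big(d_k(i)y_k(i)+w_k(i)\big),\qquad y_k=T^m_{\mu_{k+1}}T^{H-1}V_k-V_k.\tag{4}$$
Here $d_k(i)=\Pr(i\in\mathcal D_k\mid\mathcal F_k)\in[1-\varepsilon_L,1]$ and $E[w_k\mid\mathcal F_k]=0$. By induction, $\|V_k\|\le\max\{\|V_0\|,1/(1-\alpha)\}$. Hence $w_k$ is bounded and $\sum_k\gamma_kw_k$ converges almost surely.

**Theorem 1.** *Under Assumption 1, $V_k\to J^*$ almost surely if*
$$(\alpha\rho)^H\Big(N_\rho+\frac{\varepsilon_L}{1-\varepsilon_L}N\Big)<1 .$$

If $\rho^H\le(1-\rho)/2$ and $\varepsilon_L\le1/2$, it is therefore enough that $(\alpha\rho)^H\varepsilon_LN<1/4$. The next result removes the restriction on $\rho^H$ in the greedy case.

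**Theorem 2.** *Let $H=1$. Under Assumption 1, $V_k\to J^*$ almost surely if*
$$\tau(\alpha\rho)^m+2\tau(N+\tau)\frac{\varepsilon_L}{1-\varepsilon_L}<1 .$$

By (3), once $\tau(\alpha\rho)^m\le1/2$, a length $L=O(t_{\rm hit}\log(N+\tau))$ suffices. Note that $N\le m$ and $\tau\le t_{\rm hit}$. So if $\rho<1$ and $t_{\rm hit}<\infty$, one finite pair $(L,m)$ makes greedy first-visit policy iteration converge for every discount factor.

Both theorems have the correct dependence on $\alpha,H,L,m$.

**Theorem 3.** *Fix $\rho\in(0,1)$ and any $\sigma<1$ sufficiently close to $1$. There are two MDPs, each with four states, two irreducible policies and ergodicity coefficient $\rho$, such that the following hold for uniform $p$.*

*(a) The ratio $\varepsilon_L/\sigma^L$ stays between two positive constants.*

*(b) For every $\zeta>0$ there is a constant $C$, independent of $\alpha,H,L,m$, with this property. Suppose that*
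$$L\ge C\qquad\text{and}\qquad(\alpha\rho)^H\varepsilon_LN\ge C .$$
*Run Algorithm 1 on the first MDP if $H=1$ and on the second if $H\ge2$. Start from a suitable constant vector, and let Assumption 1(b) hold with $\sum_k\gamma_k^2$ sufficiently small. Then, with probability at least $1-\zeta$,*
$$\inf_k\|V_k-J^*\|\ge\frac{(1-\rho)N}{10},\qquad \limsup_{n\to\infty}\frac{\sum_{k<n}\gamma_k\mathbb 1\{\mu_{k+1}\text{ is optimal}\}}{\sum_{k<n}\gamma_k}\le\zeta .$$

The stepsize condition is met by $\gamma_k=1/(k+k_0)$ with $k_0$ large. Taking logarithms in Theorems 1–3 gives (1) for $L$ and $m$ beyond a constant. Appendices A–D contain the proofs.

### 3.1 Proof Idea

We track the size of the error separately from its span.

**Lemma 1.** *Let $\mu$ be an $H$-step lookahead policy for $V$. Put $\Delta=V-J^*$ and $z=T_\mu^mT^{H-1}V-J^*$. Then*
$$(1-a)\min\Delta\le z\le(1-a)\max\Delta+bN\operatorname{sp}(\Delta),\qquad \operatorname{sp}(z)\le bN_\rho\operatorname{sp}(\Delta).$$

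An error of span $s$ makes the lookahead policy lose at most $bs$ per step. The rollout accumulates this into a shift of up to $bNs$. Because the chain mixes, the shift is nearly the same at all states. A common shift does not affect decisions, but a state that is occasionally missed follows it more slowly. This lag creates a new span of order $\varepsilon_LbNs$. Thus $b\varepsilon_LN$ is the gain of a feedback loop, and Theorem 3 constructs an MDP in which the loop sustains itself.

### 3.2 Novelty of the Proof Technique

A contraction argument in the maximum norm treats the common shift like any other error, so it cannot detect the benefit of a small $\varepsilon_L$. A contraction argument in the span fails because unequal update probabilities do not preserve constants. We couple the two quantities at the times when each approaches its upper limit. For greedy improvement, we combine Tsitsiklis's inequality for the Bellman residual with a potential that is invariant under constant shifts.

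**Remarks:** The boundary (1) is a worst-case statement, and particular MDPs may converge below it. Our convergence theorems make no claim for depths $H\ge2$ with $bN_\rho\ge1$. These depths are bounded in terms of $\rho$ when $\rho<1$, and there are none when $\rho\le1/2$.

## 4 EXTENSIONS OF THE TRADE-OFF TO LINEAR FUNCTION APPROXIMATION

Let $\Phi$ have rows $\phi(i)^\top\in\mathbb R^d$ and rank $d$. We run Steps 1 and 2 of Algorithm 1 with $V_k=\Phi\theta_k$, fit a vector $\hat\theta_k$ to the returns, and set
$$\theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_k\hat\theta_k.\tag{5}$$
Assumption 1(b) is in force throughout this section.

### 4.1 Least Squares And Other Interpolating Fits

A *linear fit* has the form $\hat\theta_k=A\theta_k+\sum_{t<L}\psi_tG_t$. The matrix $A$ and vectors $\psi_t$ may depend on the path $x_0,\dots,x_{L-1}$, but not on the costs or the law of the path.

The fit is *interpolating* if it reproduces all first-visit returns whenever the features of the states in $\mathcal D_k$ are linearly independent. The minimum-norm least squares fit of Winnicki and Srikant is interpolating. So is the least squares solution nearest to $\theta_k$.

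We call $\Phi$ a *state aggregation* if, after a change of basis, every row has at most one nonzero entry.

**Theorem 4.** *Fix $\alpha$ and $\Phi$.*

*(a) Suppose $\Phi$ is not a state aggregation, and fix an interpolating linear fit for each $(L,m,H)$. For Lebesgue-almost every $(p,P,\theta^*)$, the single-action MDP with transitions $P$ and costs $(I-\alpha P)\Phi\theta^*$ has $J^*=\Phi\theta^*$, yet*
$$\Pr(\Phi\theta_k\to J^*)=0\qquad\text{for all }L\ge d\text{ and all }m,H .$$

*(b) If $\Phi$ is a state aggregation, some interpolating linear fit satisfies $E[\hat\theta_k\mid\mathcal F_k]=\theta_k$ whenever $\Phi\theta_k=J^*$.*

The bias can be large. For each $L\ge2$, Appendix E gives three-state problems with exact features and independent uniform transitions on which the least squares bias is arbitrarily large. This is consistent with the error bound of Winnicki and Srikant, whose term $\delta_{app}$ includes the bias. It shows that exact features do not make that term vanish.

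### 4.2 The Backward Sweep

The bias arises because the weight given to a return depends on states visited later, and those states also determine the return. The following fit avoids this dependence.

> **Algorithm 2: Policy Iteration With A Backward Sweep**
>
> For $k=0,1,\dots$:
>
> 1. Run Steps 1 and 2 of Algorithm 1 with $V_k=\Phi\theta_k$, and set $\theta=\theta_k$.
> 2. For $t=L-1,\dots,0$, set $\theta\leftarrow\theta+\phi(x_t)\big(G_t-\phi(x_t)^\top\theta\big)$.
> 3. Apply (5) with $\hat\theta_k=\theta$.

For $\Phi=I$, earlier visits overwrite later ones, so this is exactly Algorithm 1.

**Assumption 2.**

(a) $\|\phi(i)\|_2=1$ for all $i$. There are an integer $W\ge1$ and $\lambda>0$ such that, for all $\mu,i,v$,
$$E_\mu\Big[\max_{1\le t\le W}(\phi(x_t)^\top v)^2\,\Big|\,x_0=i\Big]\ge\lambda\|v\|_2^2 .$$

(b) For every $\mu$ there is $\theta^\mu$ with $\|J^\mu-\Phi\theta^\mu\|\le\delta$.

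Part (a) asks the trajectory to explore all feature directions. It need not visit all states. The role of the miss probability is now played by
$$\tilde\varepsilon_L=\lambda^{-1/2}(1-\lambda/W)^{\frac12\lfloor(L-1)/W\rfloor}.$$

**Theorem 5.** *Let $m=\infty$ and let Assumption 2 hold. If $H=1$, put $\kappa=1+4\tau/(1-\alpha)$. If $H\ge2$, assume $bN_\rho<1$ and put $\kappa=1+2(1+bN)/(1-bN_\rho)$. If $\kappa\tilde\varepsilon_L\le1/2$, then the iterates of Algorithm 2 almost surely satisfy*
$$\limsup_k\|\Phi\theta_k-J^*\|\le2\kappa(\sqrt L+2)\,\delta .$$

With exact features and no lookahead, we thus obtain $\Phi\theta_k\to J^*$ for
$$L=O\Big(\frac{W^2}{\lambda}\log\frac{2}{\lambda(1-\alpha)}\Big).$$

**Remarks:** The proof, in Appendix F, uses only that $G_t$ is bounded and has mean $J^\mu(x_t)$ given $x_0,\dots,x_t$. The simulation can therefore be made finite. Replace the discounted tail from time $L-1$ by $g_\mu(x_{L-1+Z})/(1-\alpha)$, where $Z$ is independent and $\Pr(Z=s)=(1-\alpha)\alpha^s$.

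## 5 CONCLUSION

In tabular problems that mix, trajectory length substitutes for lookahead at the rate (1), and a logarithmic length removes the need for lookahead. With features, exact convergence also depends on how the returns are fitted. Interpolating linear fits are biased outside state aggregation, whereas the backward sweep preserves the trade-off.

## A PROOF OF LEMMA 1 AND A FLUCTUATION LEMMA

*Proof of Lemma 1.* Put $f_h=T^hV-J^*$. By (2),
$$\alpha^h\min\Delta\le f_h\le\alpha^h\max\Delta,\qquad\operatorname{sp}(f_h)\le(\alpha\rho)^h\operatorname{sp}(\Delta).$$
Let $q=T_\mu J^*-J^*\ge0$, and let $\mu^*$ be optimal. The inequality $T_\mu T^{H-1}V\le T_{\mu^*}T^{H-1}V$ gives
$$0\le q\le\alpha(P_{\mu^*}-P_\mu)f_{H-1}\le b\operatorname{sp}(\Delta).$$
Since $T_\mu T^{H-1}V=T^HV$,
$$z=\sum_{t<m-1}(\alpha P_\mu)^tq+(\alpha P_\mu)^{m-1}f_H .$$
Bounding the entries and the span of each term proves the lemma. ∎

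The next lemma is a discrete version of the fluctuation lemma of Hirsch et al. (1985).

**Lemma 2.** *Let $X_k,h_k$ be bounded real sequences with $X_{k+1}\le X_k+\gamma_k(h_k+w_k)$. Suppose Assumption 1(b) holds and $\sum_k\gamma_kw_k$ converges. Then, along some subsequence, $X_k\to\bar X:=\limsup_kX_k$ and $\liminf h_k\ge0$.*

*Proof.* Adding the vanishing tail $\sum_{j\ge k}\gamma_jw_j$ to $X_k$ reduces the claim to $w_k=0$. If it fails, there is $c>0$ such that, for large $k$, $X_k>\bar X-c$ implies $h_k<-c$. Since $\sum\gamma_k=\infty$, we have $X_k\le\bar X-c$ infinitely often. After such a time $n$, the sequence can exceed $\bar X-c$ by at most $\sup_{k\ge n}\gamma_k|h_k|$. This tends to zero, contradicting the definition of $\bar X$. ∎

Below, $\Delta_k=V_k-J^*$, $z_k=y_k+\Delta_k$, and $S=\limsup_k\operatorname{sp}(\Delta_k)$. A *limit point* is a joint subsequential limit of the bounded quantities under discussion, including the policy, and is written without the index $k$. Lemma 1 holds at every limit point. To apply Lemma 2 to a maximum of finitely many sequences, we apply it to one with the largest upper limit. That sequence attains the maximum at the resulting limit point.

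## B PROOF OF THEOREM 1

Fix a sample path on which $\sum\gamma_kw_k$ converges, and write $\varepsilon=\varepsilon_L$.

*Step 1:* Every limit point satisfies $0\le a\Delta\le bNS$.

*Proof of Step 1:* Apply Lemma 2 to $\max(-\Delta_k)$. We obtain a limit point with $\Delta(i)=\min\Delta=\liminf_k\min\Delta_k$ and $d(i)y(i)\le0$. Since $d(i)>0$, Lemma 1 gives $0\ge y(i)\ge-a\Delta(i)$.

Applying Lemma 2 to $\max\Delta_k$ similarly gives a limit point with $\Delta(i)=\limsup_k\max\Delta_k$ and $0\le y(i)\le-a\Delta(i)+bNS$.

*Step 2:* $S=0$.

*Proof of Step 2:* Apply Lemma 2 to $\max_{i,j}(\Delta_k(i)-\Delta_k(j))$. At the resulting limit point, $i$ maximizes $\Delta$, $j$ minimizes it, $\Delta(i)-\Delta(j)=S$, and
$$d(i)y(i)-d(j)y(j)\ge0 .$$
Lemma 1 and Step 1 give
$$y(j)-y(i)\ge(1-bN_\rho)S\ge0,\qquad y(i)\le bNS,\qquad y(j)\ge-bNS .$$
Let $c$ be the point of $[y(i),y(j)]$ nearest to zero, so that $|c|\le bNS$. Then
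$$\begin{aligned}0&\le d(i)(y(i)-c)-d(j)(y(j)-c)+(d(i)-d(j))c\\&\le-(1-\varepsilon)(1-bN_\rho)S+\varepsilon bNS .\end{aligned}$$
By hypothesis, the coefficient of $S$ is negative. Hence $S=0$, and Step 1 gives $\Delta_k\to0$. ∎

## C PROOF OF THEOREM 2

We prove a perturbation bound that is also used for Theorem 5.

**Lemma 3.** *Let Assumption 1(b) hold. Suppose $V_k$ and $\beta_k$ are almost surely bounded and*
$$V_{k+1}=V_k+\gamma_k(y_k+\beta_k+w_k),$$
*where $y_k$ is as in (4), $E[w_k\mid\mathcal F_k]=0$, and $\sup_kE\|w_k\|^2<\infty$. Let $\bar\beta=\limsup\|\beta_k\|$. Then, almost surely,*
$$\limsup\|y_k\|\le\kappa\bar\beta,\qquad a\limsup\|\Delta_k\|\le\kappa\bar\beta$$
*in each of the following cases:*

*(i) $bN_\rho<1$ and $\kappa=1+\dfrac{2(1+bN)}{1-bN_\rho}$;*

*(ii) $H=1$, $\tau(\alpha\rho)^m<1$, and $\kappa=1+\dfrac{2\tau(N+\tau)}{1-\tau(\alpha\rho)^m}$.*

*Step 1:* Suppose $R\ge0$ and $z\le(1-a)\max\Delta+R$ at every limit point. Then both upper limits in the lemma are at most $S+R+\bar\beta$.

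*Proof of Step 1:* Apply Lemma 2 to $\max(\pm\Delta_k)$, using also the lower bound on $z$ in Lemma 1. As in Appendix B, every limit point satisfies $-\bar\beta\le a\Delta\le R+\bar\beta$. The claim follows from
$$-a\min\Delta-S\le y\le R-a\max\Delta+S .$$

*Step 2:* The lemma holds in case (i).

*Proof of Step 2:* Lemma 1 permits $R=bNS$. Applying Lemma 2 to the span gives $S\le bN_\rho S+2\bar\beta$. Substitute both bounds into Step 1.

For case (ii), define $r_k=TV_k-V_k$ and the potential
$$u_k=\max r_k+(1-\alpha)\max\Delta_k,\qquad\bar u=\limsup u_k .$$

*Step 3:* We have $u_k\ge0$ and $S\le\tau\bar u$, and Step 1 applies with $R=N\bar u$.

*Proof of Step 3:* Drop the index $k$ and put $f=\max\Delta-\Delta\ge0$. Since $T_\mu J^*\ge J^*$, we have $r\ge\alpha P_\mu\Delta-\Delta$. Therefore
$$f\le u+\alpha P_\mu f .$$
This gives $0\le(1-\alpha)\max f\le u$. If $t_{\rm hit}<\infty$, iterating until the chain hits a zero of $f$ also gives $\max f\le t_{\rm hit}u$. Hence $\operatorname{sp}(\Delta)\le\tau u$.

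For $H=1$, we have $y=\sum_{t<m}(\alpha P_\mu)^tr$ and $a=(1-\alpha)N$. Thus $y\le Nu-a\max\Delta$, which gives the required bound on $z=y+\Delta$.

*Step 4:* $\big(1/\tau-(\alpha\rho)^m\big)\bar u\le2\bar\beta$.

*Proof of Step 4:* Write $P=P_{\mu_{k+1}}$. From $TV_{k+1}\le T_{\mu_{k+1}}V_{k+1}$,
$$r_{k+1}\le r_k+\gamma_k\big(-r_k+(\alpha P)^mr_k+(\alpha P-I)(\beta_k+w_k)\big).$$
The matrix $P$ is $\mathcal F_k$-measurable, so the weighted noise series converges almost surely.

Apply Lemma 2 to $u_k=\max_{i,j}\big(r_k(i)+(1-\alpha)\Delta_k(j)\big)$. At the resulting limit point, $i$ maximizes $r$, $j$ maximizes $\Delta$, $u=\bar u$, and
$$r(i)-\nu r\le2\bar\beta,\qquad \nu=\alpha^mP^m(i,\cdot)+(1-\alpha)\sum_{t<m}\alpha^tP^t(j,\cdot).$$
Here $\nu$ is a probability vector. By (2), $r(j)\le-(1-\alpha)\Delta(j)$, so $r(i)-r(j)\ge\bar u$. It follows that $\nu(j)\bar u\le2\bar\beta$.

It remains to bound $\nu(j)$. The sum $(1-\alpha)\sum_{t\ge0}\alpha^tP^t(j,j)$ is at least $1-\alpha$. If $T_j$ is the return time to $j$, the same sum equals $(1-\alpha)/(1-E\alpha^{T_j})\ge1/ET_j$. It is therefore at least $1/\tau$. For $t\ge m$, (2) gives $|P^t(j,j)-P^m(i,j)|\le\rho^m$. Hence $\nu(j)\ge1/\tau-(\alpha\rho)^m$.

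Steps 1, 3 and 4 prove case (ii). ∎

*Proof of Theorem 2.* In (4), take $\beta_k(i)=(d_k(i)-1)y_k(i)$. Case (ii) gives $\bar\beta\le\varepsilon_L\kappa\bar\beta$. The hypothesis of the theorem implies $\varepsilon_L\kappa<1$. Thus $\bar\beta=0$ and $\Delta_k\to0$. ∎

## D PROOF OF THEOREM 3

The states are $1,2,3,4$, and $e_j$ denotes the $j$th unit vector. With probability $1-\rho$, the next state is uniform on $\{1,2,3\}$. With probability $\rho$, it is drawn from a kernel $Q$, where
$$Q(2,\cdot)=(1-\eta)e_3+\eta e_4,\qquad Q(3,\cdot)=e_3,\qquad Q(4,\cdot)=e_4 .$$
Only state 1 has a choice. Its *indirect* action has $Q(1,\cdot)=e_2$. Its *direct* action has $Q(1,\cdot)=(1-\omega\eta)e_3+\omega\eta e_4$.

- In the first MDP, $\omega=\rho/2$ and $A$ is the direct action.
- In the second MDP, $\omega=(1+\rho)/2$ and $A$ is the indirect action.

The other action, $B$, costs 1. All remaining costs are zero, so $J^*=0$. Both policies are irreducible, and the ergodicity coefficient is $\rho$. Put $v=(1-\rho)/3$.

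*Step 1:* Let $\varepsilon$ be the probability of missing state 4 under $A$. Let $\varepsilon'$ be the largest miss probability over all other pairs of state and policy. For a suitable $\eta$, we have $\varepsilon=\Theta(\sigma^L)$ and $\varepsilon'/\varepsilon\to0$ as $L\to\infty$.

*Proof of Step 1:* The restriction of either transition matrix to $\{1,2,3\}$ is positive. State 4 is therefore missed with probability $\Theta(s^L)$, where $s$ is the Perron root of that restriction. Row sums give $1-\rho\eta\le s<1$. The left Perron vector $x$, normalized to sum to one, satisfies
$$sx_1=v,\qquad sx_2=v+\rho x_1\mathbb 1_{\rm indirect},\qquad1-s=\rho\eta\,(x_2+\omega x_1\mathbb 1_{\rm direct}).$$
As $\eta\to0$, we get $1-s\sim\rho\eta v(1+\rho)$ for the indirect action and $1-s\sim\rho\eta v(1+\omega)$ for the direct one. In both MDPs, $A$ thus has the strictly larger root for all small $\eta$.

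States 1, 2 and 3 are each missed with probability at most $(1-v)^{L-1}$, which decays faster when $\eta$ is small. By continuity, the root of $A$ takes every value $\sigma$ sufficiently close to 1. This proves Step 1 and part (a).

*Step 2:* There is a row vector $\ell$, depending only on the MDP, with zero sum, $\|\ell\|_1\le2$ and $\ell_4>0$, such that $A$ is chosen only if $\ell V_k\le1/b$.

*Proof of Step 2:* The set $\{2,3,4\}$ is closed under $Q$ and involves no choices. On this set, $T^{H-1}V$ equals $(\alpha\rho)^{H-1}Q^{H-1}V$ plus a constant. Comparing the two actions gives the claim with $\ell=(Q_A(1,\cdot)-Q_B(1,\cdot))Q^{H-1}$. Explicitly,
$$\ell=(1-\omega\eta)e_3+\omega\eta e_4-e_2\quad(H=1),\qquad\ell=(1-\omega)\eta(e_4-e_3)\quad(H\ge2).$$

For the remaining steps, set
$$\xi=\max\{\varepsilon,\ \varepsilon'/\varepsilon,\ 1/(b\varepsilon N)\}.$$
Taking $C$ large ensures $\varepsilon=\varepsilon_L$ and makes $\xi$ as small as we wish. Constants in $O(\cdot)$ depend only on $\rho$ and $\eta$. We have $1\le1/b\le\xi\varepsilon N$. Also $m\ge N\ge1/\xi$, so $\rho^m=O(\xi)$.

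Let $K=v(N-1)$ and $V_0\equiv K/a$. By induction, all returns and all entries of $V_k$ lie in $[0,N/a]$. Put $M_k=\sum_{j<k}\gamma_jw_j$. If $\sum\gamma_k^2$ is small enough, then $\gamma_k\le\xi$ for all $k$, and Doob's inequality gives $\sup_k\|M_k\|\le1$ with probability at least $1-\zeta$. We work on this event.

Define $U_k=V_k-M_k$ and $c_k=aV_k(3)\in[0,N]$. Let $\mathbb 1_A,\mathbb 1_B$ indicate the policy used at iteration $k$. With $\beta_k(i)=(d_k(i)-1)y_k(i)$, equation (4) becomes
$$U_{k+1}=U_k+\gamma_k(y_k+\beta_k)=(1-\gamma_k)U_k+\gamma_k(z_k-M_k+\beta_k).\tag{6}$$

*Step 3:* Uniformly in $k$ and $i$, $\operatorname{sp}(V_k)=O(\varepsilon N)$ and $y_k(i)=K\mathbb 1_B-c_k+O(\varepsilon N)$.

*Proof of Step 3:* Every transition enters state 1 with probability $v$. Hence
$$z_k=\mathbb 1_B(K+e_1)+(\alpha P_{\mu_{k+1}})^mT^{H-1}V_k .$$
The last term lies between $(1-a)\min V_k$ and $(1-a)\max V_k$, and its span is at most $\rho^m\operatorname{sp}(V_k)$. Therefore
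$$\operatorname{sp}(z_k)\le1+\rho^m\operatorname{sp}(V_k),\qquad|y_k(i)-K\mathbb 1_B+c_k|\le1+2\operatorname{sp}(V_k).\tag{7}$$
For small $\xi$, we have $\rho^m+4\varepsilon\le1/2$. Using $\operatorname{sp}(V_k)\le\operatorname{sp}(U_k)+2$, we obtain
$$\operatorname{sp}(z_k-M_k+\beta_k)\le4+4\varepsilon N+\tfrac12\operatorname{sp}(U_k).$$
Induction in (6) gives $\operatorname{sp}(U_k)\le8+8\varepsilon N$. Both claims follow.

*Step 4:* The sequence $X_k=\ell U_k/(\ell_4\varepsilon)$ satisfies
$$X_k=O(\xi N),\qquad X_{k+1}-X_k=\gamma_k\big(c_k\mathbb 1_A+O(\xi N)\big).\tag{8}$$

*Proof of Step 4:* By (7) and Step 3, $\ell(z_k-M_k)=O(\xi\varepsilon N)$. Separating state 4 under $A$ from the other cases gives $\ell\beta_k=\ell_4\varepsilon c_k\mathbb 1_A+O(\xi\varepsilon N)$. Thus
$$X_{k+1}=(1-\gamma_k)X_k+\gamma_k(c_k\mathbb 1_A+E_k),\qquad|E_k|\le C_0\xi N .$$
By Step 2, we may enlarge the constant $C_0$ so that $A$ is used only when $X_k\le C_0\xi N$. Since $X_0=0$, $0\le c_k\le N$ and $\gamma_k\le\xi$, induction gives
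$$-C_0\xi N\le X_k\le(C_0+1)\xi N .$$
This proves (8).

*Step 5:* $c_k\ge K/3$ for all $k$.

*Proof of Step 5:* Let $\Lambda_k=a(U_k(3)+2X_k)$. Then $\Lambda_0=K$ and $\Lambda_k=c_k+O(\xi N)$. Steps 3 and 4 give
$$\Lambda_{k+1}-\Lambda_k=a\gamma_k\begin{cases}\Lambda_k+O(\xi N)&\text{under }A,\\K-\Lambda_k+O(\xi N)&\text{under }B.\end{cases}$$
We have $K\ge vN/2$. For small $\xi$, the increment is therefore positive under both policies whenever $\Lambda_k\in[K/2,3K/4]$. Every increment has size $O(\xi N)<K/4$. Hence $\Lambda_k\ge K/2$ for all $k$, which proves the step.

It follows that $V_k(3)\ge K/3\ge(1-\rho)N/10$, since $N\ge10$ for small $\xi$. Summing (8) gives
$$\frac K3\sum_{k<n}\gamma_k\mathbb 1_A\le O(\xi N)\Big(1+\sum_{k<n}\gamma_k\Big).$$
The upper limit of the weighted frequency of $A$ is thus $O(\xi)$, which is at most $\zeta$ when $C$ is large. ∎

## E PROOF OF THEOREM 4

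Consider a single-action MDP with $J=J^*=\Phi\theta^*$. Rescaling $\theta^*$ places its costs in $[-1,1]$. Let $h(\theta)$ be the conditional mean of $\hat\theta_k-\theta_k$ when $\theta_k=\theta$.

*Step 1:* $h(\theta^*)$ is a polynomial in $(p,P,\theta^*)$.

*Proof of Step 1:* At $\theta_k=\theta^*$, telescoping gives
$$G_t-J(x_t)=\sum_{s=1}^m\alpha^s\big(J(x_{t+s})-PJ(x_{t+s-1})\big).\tag{9}$$
Given $x_0,\dots,x_{L-1}$, the terms with $t+s\ge L$ have mean zero. Summing over the finitely many paths proves the claim.

*Step 2:* If $\Phi$ is not a state aggregation and $L\ge d$, this polynomial is not identically zero.

*Proof of Step 2:* Choose one row from each class of parallel nonzero rows. These representatives are dependent, since otherwise they would form a basis exhibiting $\Phi$ as an aggregation. They contain a minimal dependence
$$\sum_{r=1}^qc_r\phi(i_r)=0,\qquad3\le q\le d+1,\quad c_r\ne0 .$$

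Consider the chain that starts at $i_1$ and moves deterministically through $i_1,\dots,i_{q-2}$. It then enters $i_{q-1}$ or $i_q$ with equal probability, and both are absorbing. Choose $\theta^*$ such that $\chi=(J(i_{q-1})-J(i_q))/2\ne0$. On each branch the visited features are independent, so the fit interpolates.

On the branch ending at $i_q$, the fitted error at $i_q$ is zero. On the other branch, the error at $i_{q-1}$ is zero. By (9), the error at $i_r$ for $r\le q-2$ is $\chi\omega_r$, where $\omega_r=\alpha^{q-1-r}\mathbb 1\{q-1-r\le m\}$. The dependence relation then determines the error at $i_q$. Averaging the branches gives
$$\phi(i_q)^\top h(\theta^*)=-\frac{\chi}{2c_q}\sum_{r\le q-2}c_r\omega_r .$$

Exchanging $i_{q-2}$ and $i_{q-1}$ changes the sum by $\alpha(c_{q-1}-c_{q-2})$. If the sum vanished for every ordering, all $c_r$ would be equal, in which case it cannot vanish. Some ordering therefore gives $h(\theta^*)\ne0$.

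*Step 3:* Parts (a) and (b) hold.

*Proof of Step 3:* A nonzero polynomial vanishes on a null set, and there are countably many triples $(L,m,H)$. So for almost every $(p,P,\theta^*)$, we have $h(\theta^*)\ne0$ for all triples with $L\ge d$.

On the event $\theta_k\to\theta^*$, the noise in (5) has bounded conditional variance, so its stepsize-weighted series converges almost surely. Since $h$ is affine, $\sum\gamma_kh(\theta_k)$ diverges on that event. The event therefore has probability zero, proving (a).

For (b), use the aggregation basis. Fit each coordinate at the first visit to a state whose feature uses that coordinate, and leave the remaining coordinates unchanged. This fit interpolates. When $\Phi\theta_k=J^*$, the lookahead policy is optimal, and the strong Markov property shows that each selected return is unbiased. ∎

**An example with large bias.** Take $m=\infty$, $L\ge2$, three states with uniform transitions, and $x_0=1$. Let
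$$\phi(1)=(\cos\epsilon,\sin\epsilon),\qquad\phi(2)=(1,0),\qquad\phi(3)=\theta^*=(0,1).$$
Assumption 2 holds with $W=1$, $\lambda=1/3$ and $\delta=0$.

On a path with $\mathcal D_k=\{1,2\}$, let $E_1,E_2$ be the errors of the two first-visit returns. The least squares error in the second coordinate is $(E_1-E_2\cos\epsilon)/\sin\epsilon$. If state 2 is first visited at time $t\ge1$, then by (9) the conditional mean of the numerator tends to
$$-\tfrac13\sum_{s=L-t}^{L-1}\alpha^s<0\qquad\text{as }\epsilon\to0 .$$
On all other paths, the fit stays bounded. Hence $\|h(\theta^*)\|\to\infty$.

## F PROOF OF THEOREM 5

Write $\phi_t=\phi(x_t)$, $R_0=I$, and $R_{t+1}=R_t(I-\phi_t\phi_t^\top)$. Unrolling the sweep gives, for any $\theta$,
$$\hat\theta_k-\theta=R_L(\theta_k-\theta)+\sum_{t<L}R_t\phi_t\,(G_t-\phi_t^\top\theta).\tag{10}$$
The weight $R_t\phi_t$ depends only on $x_0,\dots,x_t$. Put $q=\sqrt\lambda\,\tilde\varepsilon_L$. Since $\lambda\le1$, we have $q<1$.

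*Step 1:* For every policy and unit vector $v$, $E\|R_L^\top v\|_2\le q$ and $\sum_{t<L}|v^\top R_t\phi_t|\le\sqrt L$.

*Proof of Step 1:* Let $v_t=R_t^\top v$ and $c_t=\phi_t^\top v_t$. Then
$$v_{t+1}=v_t-c_t\phi_t,\qquad\|v_{t+1}\|_2^2=\|v_t\|_2^2-c_t^2 .$$
Thus $\sum c_t^2\le1$, and Cauchy–Schwarz gives the second claim.

For $t$ in a block $\{s+1,\dots,s+W\}$,
$$|\phi_t^\top v_{s+1}|\le\sum_{j=s+1}^t|c_j|\le\Big(W\sum_{j=s+1}^{s+W}c_j^2\Big)^{1/2}.$$
The vector $v_{s+1}$ is determined by $x_0,\dots,x_s$. Assumption 2(a) therefore gives
$$E\big[\|v_{s+W+1}\|_2^2\mid x_0,\dots,x_s\big]\le(1-\lambda/W)\|v_{s+1}\|_2^2 .$$
Iterating over blocks and applying Jensen's inequality proves the first claim.

*Step 2:* The bias $\beta_k=E[\Phi\hat\theta_k\mid\mathcal F_k]-J^{\mu_{k+1}}$ satisfies
$$\|\beta_k\|\le\tilde\varepsilon_L\|y_k\|+(\sqrt L+2)\delta .$$

*Proof of Step 2:* Apply (10) with $\mu=\mu_{k+1}$ and $\theta=\theta^\mu$. Assumption 2(a) implies $\|\Phi v\|\ge\sqrt\lambda\|v\|_2$. By Step 1, the first term of (10) contributes at most
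$$q\|\theta_k-\theta^\mu\|_2\le\tilde\varepsilon_L(\|y_k\|+\delta).$$
Given $\mathcal F_k$ and $x_0,\dots,x_t$, the mean of $G_t-\phi_t^\top\theta^\mu$ has magnitude at most $\delta$. The sum in (10) therefore contributes at most $\sqrt L\delta$. Replacing $\Phi\theta^\mu$ by $J^\mu$ adds at most $\delta$.

*Step 3:* The iterates are almost surely bounded, and the noise has bounded second moments.

*Proof of Step 3:* Apply (10) with $\theta=0$, and put $C_1=L/(1-\alpha)$. We obtain
$$\|E[\hat\theta_k\mid\mathcal F_k]\|_2\le q\|\theta_k\|_2+C_1,\qquad\|\hat\theta_k-\theta_k\|_2\le2\|\theta_k\|_2+C_1 .$$
Expanding the square in (5) gives, for large $k$ and some constant $C_2$,
$$E\|\theta_{k+1}\|_2^2\le\big(1-\gamma_k(1-q)\big)E\|\theta_k\|_2^2+C_2\gamma_k .$$
The second moments of the iterates and the noise are thus bounded. Consequently, the tails $t_k=\sum_{j\ge k}\gamma_j(\hat\theta_j-E[\hat\theta_j\mid\mathcal F_j])$ exist and tend to zero almost surely. Finally,
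$$\|\theta_{k+1}+t_{k+1}\|_2\le\big(1-\gamma_k(1-q)\big)\|\theta_k+t_k\|_2+\gamma_k(C_1+2\|t_k\|_2),$$
so $\theta_k$ is almost surely bounded.

We may now apply Lemma 3 to $V_k=\Phi\theta_k$, with $a=1$. For $H=1$, its constant is at most $1+4\tau/(1-\alpha)$ because $\tau\le N$. Step 2 gives
$$\bar\beta\le\kappa\tilde\varepsilon_L\bar\beta+(\sqrt L+2)\delta .$$
Hence $\bar\beta\le2(\sqrt L+2)\delta$, and the bound $\limsup\|\Delta_k\|\le\kappa\bar\beta$ completes the proof. ∎
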